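# Topological Separation in Infinite Populations of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Information Dependency Models of Heymann, De Lara and Chancelier, the do-calculus comes down to one rule: topological separation implies conditional independence, even in the presence of cycles. Their proof requires a countable set of states of Nature, which leaves room for only finitely many random agents. We ask whether the rule survives in an infinite population where every agent has its own finite source of noise. In general it does not: it fails for binary agents on a half-line. For populations of identical units indexed by a group $\Gamma$, we find exactly when it holds. It holds for all invariant conditioning sets if and only if $\Gamma$ is amenable. It holds for those that leave no unit-level ancestor unobserved if and only if the Bernoulli shifts of $\Gamma$ have full Rokhlin entropy. This second form is therefore true on all sofic groups, and it implies that $\Gamma$ is surjunctive in the sense of Gottschalk.

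## 1 Introduction

Many causal questions concern a large network of similar units that react to one another. It is customary to idealize such a network as an infinite one, governed by a few population-level variables. One then conditions on infinitely many observations at once, and expects the usual separation criteria to remain valid.

Heymann, De Lara and Chancelier [11] base causal inference on Witsenhausen's information fields. In their Information Dependency Models (IDMs), acyclicity is replaced by *solvability*, and Pearl's rules by a single criterion, *topological separation*. They stress that, with cycles, its validity depends on the variables being discrete. Their proof lets the set of agents be countable, but it also requires the product of all the noise spaces to be countable. All but finitely many agents must then be noiseless.

An infinite population of coin tossers lies between the discrete and the continuous settings, since each agent is discrete and the population is not. We ask on which side it falls. The answer depends on the group that indexes the population.

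**Related work and contributions.** With finitely many variables and cycles, d-separation may fail for continuous variables [24], and for discrete ones when only the whole system is uniquely solvable [18]. It holds for discrete systems whose ancestral subsystems are uniquely solvable [3, 8]. Recent work treats finite systems without unique solutions [7] and stochastic differential equations [2]. Witsenhausen models with infinitely many agents appear in [12], for game-theoretic purposes. For Gibbs fields, the local Markov property does not imply the global one [13], and entropy has been used to obtain global Markov properties [9]. We know of no earlier result that ties a causal separation criterion to the symmetry group of a population.

Our main results are two equivalences. Theorem 5 characterizes amenability by the validity of the rule, in the spirit of the characterization by cellular automata in [1]. Theorem 6 characterizes the groups whose Bernoulli shifts have full Rokhlin entropy, a property studied by Seward [22].

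Two ideas are borrowed. The entropy comparison in §5.2 is a stationary version of an argument with conditionally independent copies that is known for information inequalities [14]. The counterexample on nonamenable groups uses the entropy-increasing factor maps of Ornstein and Weiss [20] and Bowen [5].

The paper has two parts. Sect. 2 and 3 contain the model, an example and the results. Sect. 4 collects the theorems that we quote, and Sect. 5 contains the proofs.

## 2 Definition of homogeneous Information Dependency Models

In §2.1, we extend IDMs to countably many random agents. In §2.2, we define populations of identical units.

### 2.1 Countably many agents

**Definition 1.** An *IDM* consists of a countable set $\mathbb A$ of agents and, for each $a\in\mathbb A$:

- a finite set $\Omega_a$ with a probability $\mathbb P_a$ of full support;
- a nonempty countable set $\mathbb U_a$ of decisions;
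- a set $P(a)\subset\mathbb A$ of parents;
- an information field $\mathcal I_a$, which is a $\sigma$-field on $\Omega\times\mathbb U$ contained in the one generated by $\omega_a$ and $u_{P(a)}$.

Here $\Omega=\prod_a\Omega_a$ carries $\mathbb P=\bigotimes_a\mathbb P_a$, and $\mathbb U=\prod_a\mathbb U_a$.

In [11], $P(a)$ is the smallest set with this property. An agent who sees only a limiting frequency has no smallest set of parents, so we make $P$ part of the data.

A *policy* of $a$ is an $\mathcal I_a$-measurable map $\lambda_a$ with values in $\mathbb U_a$. The model is *solvable* if, for every profile $\lambda=(\lambda_a)_a$ and every $\omega$, the equations

$$u_a=\lambda_a(\omega_a,u),\qquad a\in\mathbb A,\tag{1}$$

have exactly one solution $U(\omega)$. The map $U$ has a Borel graph, so it is Borel [15, Theorem 14.12].

### 2.2 Populations of identical units

Throughout, $\Gamma$ is a countably infinite group with identity $e$. Let

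$$\mathbb A=\mathbb A_0\sqcup(\Gamma\times T),$$

where $\mathbb A_0$ and $T$ are finite. The *global* agents, in $\mathbb A_0$, stand for parameters or population-wide intervention variables. The *local* agent $(g,t)$ is the variable of type $t$ of the unit $g$. The group fixes the global agents and acts on the others by $g(h,t)=(gh,t)$. It acts on arrays by $(gx)_{ga}=x_a$.

**Definition 2.** The IDM is *homogeneous* if $\Omega_a$, $\mathbb P_a$ and $\mathbb U_a$ are constant along orbits, $P(ga)=gP(a)$ and $\mathcal I_{ga}=g\mathcal I_a$. A profile is *homogeneous* if $\lambda_{ga}(x,gu)=\lambda_a(x,u)$ for all $g,a,u$ and $x\in\Omega_a$. A *$\Gamma$-population* is a solvable homogeneous IDM together with a homogeneous profile.

In a $\Gamma$-population, uniqueness in (1) gives $U(g\omega)=gU(\omega)$.

## 3 Topological separation, independence and the geometry of the population

We recall the rule in §3.1, show how it can fail in §3.2, and state the main results in §3.3.

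### 3.1 The rule

Fix $W\subset\mathbb A$. A set $D\subset\mathbb A$ is *closed* if $P(a)\subset D\cup W$ for all $a\in D$. We write $\overline D$ for the smallest closed set containing $D$.

**Definition 3** (after [11]). Let $Y,Z,W$ be pairwise disjoint. The sets $Y$ and $Z$ are *topologically separated* by $W$ if there is a splitting $W=W_Y\sqcup W_Z$ such that

$$\overline{Y\cup W_Y}\cap\overline{Z\cup W_Z}=\emptyset .$$

We say that *the rule holds at $W$* if $U_Y$ and $U_Z$ are independent given $U_W$ for all such $Y$ and $Z$.

Unlike [11], we do not also condition on a set of configurations. An arbitrary set cannot be allowed, as two independent coins conditioned to be equal show.

### 3.2 The hotel model

Let $I$ be a countable set, $G$ a finite abelian group, and $X=G^I$ with its Haar probability $m$. Let $\tau,\rho:X\to X$ be Borel maps such that

$$\rho(\tau(x))=x\quad\text{for }m\text{-almost every }x.\tag{2}$$

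The *hotel model* has two agents $y,z$, who output their own fair bits, and four arrays of agents $p_0,p_1,q_0,q_1$ indexed by $I$. Each agent in an array has a uniform noise in $G$ and a decision in $G$. Using the same letters for the decisions, the policies are

$$\begin{array}{lll}
y=0:& p_0=\xi,& p_1=p_0+\tau(q_1)-q_1,\\
y=1:& p_1=\xi,& p_0=\rho(p_1+q_0)-q_0,\\
z=0:& q_0=\xi',& q_1=p_0+q_0,\\
z=1:& q_1=\xi',& q_0=\tau(q_1)-p_1,
\end{array}\tag{3}$$

where $\xi$ and $\xi'$ are the noises of the arrays $p_y$ and $q_z$.

An agent in a $p$-array observes its own noise, the bit $y$, and the decision arrays that appear in its equation for that value of $y$. The same goes for the $q$-arrays and $z$. When an agent's equation uses only finitely many coordinates, we let it observe only those.

This information structure has cycles, but it is solvable. Whatever the policies, once $y$ and $z$ have played, the arrays are determined in the following order.

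| $(y,z)$ | order of play |
|---|---|
| $(0,0)$ | $p_0,\ q_0,\ q_1,\ p_1$ |
| $(0,1)$ | $p_0,\ q_1,\ p_1,\ q_0$ |
| $(1,1)$ | $p_1,\ q_1,\ q_0,\ p_0$ |
| $(1,0)$ | $p_1,\ q_0,\ p_0,\ q_1$ |

Let $W$ be the union of the four arrays. Splitting it into the $p$-arrays and the $q$-arrays shows that $y$ and $z$ are topologically separated by $W$. We prove in Lemma 12 that the rule fails as soon as $\tau$ does not preserve $m$. By (2), this cannot happen when $I$ is finite. It does happen in Hilbert's hotel.

**Example 4** (Half-line). Take $G=\mathbb Z/2$, $I=\mathbb N$, $\tau(x)=(0,x_0,x_1,\dots)$, and let $\rho$ delete the first bit. Apart from $y$ or $z$, each agent reads at most three bits, at its own site or an adjacent one. By Lemma 12, whenever $p_1+q_0$ starts with $0$, the law of $(y,z)$ given $U_W$ puts mass $1/7$ on $(1,0)$ and $2/7$ on each other value. It is not a product.

With $\tau(x)=(x_0,0,x_1,0,\dots)$ instead, $U_W$ reveals whether $(y,z)=(1,0)$ and nothing more. Two parties thus compute a conjunction with perfect privacy, which finite protocols cannot do [17].

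### 3.3 Main results

**Theorem 5** (Invariant conditioning sets). *The following are equivalent.*

1. *$\Gamma$ is amenable.*
2. *In every $\Gamma$-population, the rule holds at every $\Gamma$-invariant set $W$.*

Neither $Y$, nor $Z$, nor the splitting of $W$ has to be invariant. The parent sets may be infinite, and the policies may be deterministic.

Call $W$ *saturated* if $\overline W\setminus W\subset\mathbb A_0$, that is, if its only unobserved ancestors are global. The basic case is the set of all local agents. The rule then says that independent parameters of two distinct mechanisms, such as treatment assignment and response, remain independent given the data. For finite Bayesian networks, this is the classical posterior parameter independence [23].

Call $\Gamma$ *Rokhlin maximal* if no i.i.d. array on $\Gamma$ with a finite alphabet can be recoded, equivariantly and without loss, with a smaller entropy per symbol. The formal definition is in §4.2. All sofic groups are Rokhlin maximal, hence so are amenable groups and free groups.

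**Theorem 6** (Saturated conditioning sets). *The following are equivalent.*

1. *$\Gamma$ is Rokhlin maximal.*
2. *In every $\Gamma$-population, the rule holds at every saturated invariant set $W$.*
3. *The same is true in every $\Gamma$-population with finite decision sets.*

On a nonabelian free group, the rule is thus valid when all local agents are observed, and it can fail when some are hidden.

A group is *surjunctive* if every injective cellular automaton over it, with a finite alphabet, is surjective [10].

**Proposition 7.** *If $\Gamma$ is not surjunctive, the rule fails at a saturated invariant set in a $\Gamma$-population whose decision sets and parent sets are all finite.*

## 4 Presentation of the entropy theory of group actions

We quote results on amenable groups in §4.1 and on Rokhlin entropy in §4.2.

Let $\Gamma$ act on a standard probability space and preserve the measure. For a random variable $\alpha$ with countably many values, set $\alpha_g(x)=\alpha(g^{-1}x)$ and $\alpha_F=(\alpha_g)_{g\in F}$. We call $\alpha$ a *generator* if $\alpha_\Gamma$ generates the $\sigma$-field up to null sets. Shannon entropy is denoted by $H$.

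The *Bernoulli shift* with base $(K,\kappa)$ is the action on $(K^\Gamma,\kappa^\Gamma)$. It is ergodic. If $\alpha$ is a generator of it, then $x_e=f(\alpha_\Gamma(x))$ almost surely for some Borel map $f$. The equivariant Borel map $c\mapsto(f(g^{-1}c))_g$ therefore inverts $\alpha_\Gamma$ almost surely. We call it a *decoder*.

### 4.1 Amenable and nonamenable groups

**Fact A** ([6], [16, Chapter 9], [25]). Let $\Gamma$ be amenable, $(F_n)$ a two-sided Følner sequence, and $\alpha$ finitely valued. Then

$$\lim_n\frac{H(\alpha_{F_n})}{|F_n|}=\inf_F\frac{H(\alpha_F)}{|F|},$$

where $F$ runs over the nonempty finite subsets of $\Gamma$. If $\alpha$ is a generator and $V$ is an equivariant Borel map, this number equals

$$h(V)+\lim_n\frac{H(\alpha_{F_n}\mid V)}{|F_n|}.$$

Here $h(V)$ is the Kolmogorov–Sinai entropy of the factor $V$, which depends only on the law of $V$.

**Fact B** ([5]). If $\Gamma$ is not amenable, there is an equivariant Borel map from $\{0,1\}^\Gamma$ to $\{0,1\}^\Gamma\times\{0,1\}^\Gamma$ that sends the uniform measure to the uniform measure.

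### 4.2 Rokhlin entropy

The *Rokhlin entropy* of an ergodic action is the infimum of $H(\alpha)$ over its generators. The group is *Rokhlin maximal* if every Bernoulli shift with a finite base $(K,\kappa)$ has Rokhlin entropy $H(\kappa)$. For sofic groups, this follows from [4].

**Fact C** ([22]). There is $h_{\sup}(\Gamma)\in[0,\infty]$ such that every Bernoulli shift with a finite base $(K,\kappa)$ has Rokhlin entropy $\min(H(\kappa),h_{\sup}(\Gamma))$.

**Fact D** ([21]). An ergodic action on a nonatomic space whose Rokhlin entropy is less than $\log k$ has a generator with $k$ values.

## 5 Formal proofs

In §5.1, we reduce the rule to a statement about the noises. We prove the positive halves of Theorems 5 and 6 in §5.2 and §5.3. The converses are proved in §5.4.

### 5.1 Solvability implies factorization of the fibers

Fix a solvable IDM, a profile $\lambda$ and a set $W$. Write $V=U_W$.

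Join each $a\in\overline W$ by an edge to each element of $P(a)\setminus W$. The connected components of the resulting graph on $\mathbb A$ are the *blocks*. The blocks inside $\overline W$ are closed, and the other blocks are singletons.

For $w\in\mathbb U_W$, let $M(w,\omega)$ be the solution of (1) when the policies of $W$ are replaced by the constants $w$. The map $M$ has a Borel graph, so it is Borel. Set

$$N_a(w,\omega)=\{x\in\Omega_a:\lambda_a(x,M(w,\omega))=w_a\}\quad\text{for }a\in W,$$

and $N_a(w,\omega)=\Omega_a$ for $a\notin W$.

**Lemma 8.**

1. *If $a$ lies in the block $C$, then $N_a(w,\omega)$ depends on $\omega$ only through $\omega_{C\setminus W}$.*
2. *For all $w$ and $\omega$,*
$$V(\omega)=w\iff \omega_a\in N_a(w,\omega)\ \text{ for all }a\in\mathbb A.\tag{4}$$
3. *If the noises $\omega_C$ of the blocks are mutually independent given $V$, then the rule holds at $W$.*

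*Proof.* • First, let $D$ be closed. We show that $M_D(w,\omega)$ depends on $\omega$ only through $\omega_{D\setminus W}$. Let $\omega$ and $\omega'$ agree on $D\setminus W$, and set $u=M(w,\omega)$, $u'=M(w,\omega')$. Consider the profile that equals $\lambda_a$ on $D\setminus W$ and the constant $u_a$ elsewhere. At $\omega$, it has the solution $u$. Since $D$ is closed and $u_W=u'_W$, the array equal to $u'$ on $D$ and to $u$ elsewhere is also a solution. Solvability gives $u_D=u'_D$. Taking for $D$ the block of an agent of $W$, we obtain item 1.

• Second, suppose that $V(\omega)=w$. Then $U(\omega)$ solves the equations that define $M(w,\omega)$, so the two are equal, and the right-hand side of (4) follows. Conversely, the right-hand side says that $M(w,\omega)$ solves (1). Hence $U(\omega)=M(w,\omega)$ and $V(\omega)=w$.

• Third, let $\widetilde Y=\overline{Y\cup W_Y}$ and $\widetilde Z=\overline{Z\cup W_Z}$ be disjoint. They are closed and cover $\overline W$, so each is a union of blocks. By the first two steps, $U_Y=M_Y(V,\omega)$ is a function of $(V,\omega_{\widetilde Y})$, and $U_Z$ is a function of $(V,\omega_{\widetilde Z})$. Item 3 follows. ∎

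Every fiber of $V$ is thus a product over the blocks. With finitely many agents, nonempty fibers have positive probability and the rule follows, as in [11]. The difficulty here is that the fibers are null sets. It disappears when all their factors are finite.

**Lemma 9.** *Let $(\eta_j)$ be countably many independent variables with laws $\ell_j$ of full support on finite sets. Let $V$ be a Borel function of $\eta$ whose nonempty fibers have the form $\prod_jE_j(w)$, with $E_j$ Borel in $w$. Then the law of $\eta$ given $V$ is $\bigotimes_j\ell_j(\cdot\mid E_j(V))$.*

*Proof.* Fix all the coordinates but $\eta_j$. Then $V$ is a function on a finite set, and its level set at an attained value $w$ is $E_j(w)$. So the law of $\eta_j$ given $V$ and all the other coordinates is $\ell_j(\cdot\mid E_j(V))$. This depends on $V$ alone, which proves the claim. ∎

**Notation for populations.** In §5.2 and §5.3, we consider a $\Gamma$-population and an invariant set $W$. The group permutes the blocks, and the maps $V$, $M$ and $N$ are equivariant.

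Write $\omega=(\theta,\eta)$, where $\theta\in\Theta$ is the noise of the global agents and $\eta\in L^\Gamma$ is that of the local agents. The sets $\Theta$ and $L$ are finite, and $\mathbb P=\pi\otimes\ell^\Gamma$.

Let $Q_\theta$ be the law of $V$ given $\theta$. It is ergodic, being a factor of a Bernoulli shift. Distinct ergodic laws are mutually singular, so the distinct values $Q$ of $Q_\theta$ are carried by disjoint Borel sets $S_Q$. Setting $\Theta_Q=\{\theta:Q_\theta=Q\}$, we get

$$\mathbb P(\theta\in\cdot\mid V)=\pi(\cdot\mid\Theta_Q)\quad\text{on }\{V\in S_Q\}.\tag{5}$$

We call $\Theta_Q$ *rectangular* if it is the product of its projections on the blocks. In that case, the law (5) is a product over the blocks.

### 5.2 Amenability implies the rule

*Proof of Theorem 5, 1 ⇒ 2.* Define a probability on $\Omega$ by

$$\nu=\int\bigotimes_{C\text{ block}}\mathbb P(\omega_C\in\cdot\mid V=w)\;\mathbb P(V\in dw).$$

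It is invariant, because $\mathbb P$ is invariant and $\Gamma$ permutes the blocks. Each condition in (4) involves a single block, so the integrand is carried by $\{V=w\}$ for almost every $w$.

It follows that the noises of the blocks are independent given $V$ under $\nu$, and that each pair $(\omega_C,V)$ has the same law under $\nu$ and $\mathbb P$. By Lemma 8, it is enough to prove that $\nu=\mathbb P$.

• First, we compare entropies. For every finite $J\subset\mathbb A$,

$$H_\nu(\omega_J\mid V)=\sum_CH_{\mathbb P}(\omega_{J\cap C}\mid V)\ge H_{\mathbb P}(\omega_J\mid V).$$

Apply Fact A to the generator $(\theta,\eta_e)$ under both measures. The term $h(V)$ is the same for both, and $\theta$ contributes a bounded amount of entropy. Hence

$$\inf_F\frac{H_\nu(\eta_F)}{|F|}=\lim_n\frac{H_\nu(\theta,\eta_{F_n})}{|F_n|}\ge\lim_n\frac{H_{\mathbb P}(\theta,\eta_{F_n})}{|F_n|}=H(\ell).$$

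• Second, we identify the law of $\eta$. Each $\omega_a$ has law $\mathbb P_a$ under $\nu$. The last inequality therefore reads

$$H_\nu(\eta_F)\ge\sum_{a\in F\times T}H_\nu(\omega_a)$$

for all finite $F$. So the local noises are independent under $\nu$, and $\eta$ has law $\ell^\Gamma$.

The law of $\eta$ under $\nu$ given a value of $\theta$ is invariant and absolutely continuous with respect to the ergodic measure $\ell^\Gamma$. It is thus equal to $\ell^\Gamma$. We obtain $\nu=\pi'\otimes\ell^\Gamma$ for some $\pi'$.

• Third, we show that $\pi'=\pi$. By the second step, the events $\{V\in S_Q\}$ and $\{\theta\in\Theta_Q\}$ agree $\nu$-almost surely. By (5) and the definition of $\nu$, the law of $\theta$ on this event is the product of the block marginals of $\pi(\cdot\mid\Theta_Q)$. This product must then be carried by $\Theta_Q$. Since $\pi$ has full support, $\Theta_Q$ is rectangular, and the product equals $\pi(\cdot\mid\Theta_Q)$. So $(\theta,V)$ has the same law under $\nu$ and $\mathbb P$, and $\pi'=\pi$. ∎

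### 5.3 Rokhlin maximality implies the rule at saturated sets

The addition formula of Fact A is not available beyond amenable groups. We replace it by an explicit recoding of many independent copies of the population. The first lemma says that dependence between the symbols of a generator can be turned into compression. It is a variant of an estimate in [22].

**Lemma 10.** *Let $\Gamma$ be Rokhlin maximal, and let $\alpha$ be a finitely valued generator of a Bernoulli shift with finite base $(K,\kappa)$. Let $F\subset\Gamma\setminus\{e\}$ be finite, $\delta=2^{-|F|-1}$ and $\varepsilon>0$. Then*

$$H(\kappa)\le(1+\varepsilon)\big[(1-\delta)H(\alpha_e)+\delta H(\alpha_e\mid\alpha_F)\big]+c_\varepsilon,\qquad c_\varepsilon=\log\sum_{r\ge1}r^{-1-\varepsilon}.$$

*Proof.* Add an independent array of fair bits $\beta_g$. Call $g$ *marked* if $\beta_g=1$ and $\beta_{gf}=0$ for all $f\in F$. This has probability $\delta$.

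Let $R_g$ be the rank of $\alpha_g$ when its possible values are listed by decreasing probability, with ties broken in a fixed order. We use the law of $\alpha_g$ given $(\alpha_{gf})_{f\in F}$ if $g$ is marked, and its unconditional law otherwise. A value of rank $r$ has probability at most $1/r$, so

$$\mathbb E\log R_e\le(1-\delta)H(\alpha_e)+\delta H(\alpha_e\mid\alpha_F).$$

Gibbs' inequality, applied with the law proportional to $r^{-1-\varepsilon}$, gives $H(R_e)\le(1+\varepsilon)\,\mathbb E\log R_e+c_\varepsilon$.

The arrays $\beta$ and $R$ determine $\alpha$ at the unmarked sites. They then determine it at each marked site $g$, since all the sites of $gF$ are unmarked. So $(\beta_e,R_e)$ is a generator of a Bernoulli shift with base entropy $\log2+H(\kappa)$. Rokhlin maximality gives $\log 2+H(\kappa)\le\log2+H(R_e)$. ∎

**Lemma 11** (Key lemma). *If $\Gamma$ is Rokhlin maximal and $W$ is saturated, then every $\Theta_Q$ is rectangular.*

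*Proof.* Take $\theta^{00},\theta^{11}\in\Theta_Q$ and a block $C$ that contains a global agent. Let $\theta^{ij}$ agree with $\theta^{ii}$ on $C$ and with $\theta^{jj}$ outside $C$. It is enough to prove that $\theta^{01}\in\Theta_Q$. We proceed in four steps.

• First, we describe the fibers of the maps $V_{ij}(\eta)=V(\theta^{ij},\eta)$.

The block $C$ contains a fixed agent, so it is invariant. Separating the types that lie in $C$ from the others, we write $(L,\ell)=(L_1\times L_2,\ell_1\otimes\ell_2)$.

As $W$ is saturated, Lemma 8 shows that $N_a(w,\omega)$ depends only on $w$ and on the global noises in the block of $a$. For $Q$-almost every $w$, the fibers $V_{00}^{-1}(w)$ and $V_{11}^{-1}(w)$ are nonempty. For such $w$, the conditions (4) of the global agents hold at $\theta^{00}$ and at $\theta^{11}$. Each involves a single block, so they hold at all four $\theta^{ij}$. Consequently

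$$V_{ij}^{-1}(w)=\prod_{g\in\Gamma}A_i(g^{-1}w)\times B_j(g^{-1}w),\tag{6}$$

with nonempty sets $A_i(\cdot)\subset L_1$ and $B_j(\cdot)\subset L_2$ that are Borel in $w$.

Define a law $\mu_{ij}$ on $L^\Gamma$ as follows. Draw $w$ from $Q$, then draw the $\eta_g$ independently from $\ell$ conditioned on the factors in (6). This law is invariant, and $V_{ij}$ sends it to $Q$. It is therefore enough to prove that $\mu_{01}=\ell^\Gamma$.

By Lemma 9, $\mu_{00}=\mu_{11}=\ell^\Gamma$. So, under $\mu_{01}$ and under $\mu_{10}$, the two components of $\eta_e$ have laws $\ell_1$ and $\ell_2$. In particular,

$$H_{\mu_{01}}(\eta_e)\le H(\ell),\qquad H_{\mu_{10}}(\eta_e)\le H(\ell).\tag{7}$$

• Second, we build a generator of the Bernoulli shift with base $(L,\ell)^{2n}$.

Write a point of this shift as $(\eta^1,\dots,\eta^n,\zeta^1,\dots,\zeta^n)$, and set $w^k=V_{00}(\eta^k)$ and $v^k=V_{11}(\zeta^k)$. These $2n$ variables are independent with law $Q$. The *color* of $w$ at $g$ is the pair $(B_0(g^{-1}w),B_1(g^{-1}w))$, which takes finitely many values.

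At each site $g$, and for each color, match the $r$-th of the $w^k$ having this color with the $r$-th of the $v^{k'}$ having this color, whenever both exist. Then modify the $L_2$-components at $g$:

- If $k$ is matched with $k'$, exchange the $L_2$-components of $\eta^k_g$ and $\zeta^{k'}_g$.
- If $w^k$ is unmatched, replace the $L_2$-component of $\eta^k_g$ by the least element of $B_1(g^{-1}w^k)$, for a fixed order on $L_2$.
- If $v^{k'}$ is unmatched, replace the $L_2$-component of $\zeta^{k'}_g$ by the least element of $B_0(g^{-1}v^{k'})$.

Call the new arrays $\hat\eta^k$ and $\hat\zeta^k$. Let $\alpha_g$ consist of their $2n$ symbols at $g$ and of the list of the components erased at $g$. The construction is equivariant. By (6), almost surely,

$$V_{01}(\hat\eta^k)=w^k,\qquad V_{10}(\hat\zeta^k)=v^k.$$

Hence $\alpha_\Gamma$ determines all the $w^k$ and $v^k$, and therefore all the matchings. The exchanges can then be undone and the erased components restored. So $\alpha=\alpha_e$ is a generator.

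• Third, we estimate its entropy.

On an enlarged space, define $\tilde\eta^k$ and $\tilde\zeta^k$ in the same way, but replace each least element by a fresh draw from $\ell_2$ conditioned on the same set. Given all the $w^k$ and $v^k$, the matchings are fixed, and by Lemma 9 the original components are independent with their conditioned laws. Matched indices have the same color. It follows that $\tilde\eta^k$ has law $\mu_{01}$ and $\tilde\zeta^k$ has law $\mu_{10}$. Let $\tilde\alpha_g$ be the list of their $2n$ symbols at $g$.

Let $s_g$ be the word of length $2n$ that has a blank at each matched position. At an unmatched position, it records the erased component and its two substitutes. Then $\alpha_g$ is a function of $(\tilde\alpha_g,s_g)$, and $\tilde\alpha_g$ is a function of $(\alpha_g,s_g)$.

The $2n$ colors at a site are i.i.d., so the expected fraction of unmatched positions tends to $0$ as $n\to\infty$. The alphabet of $s_g$ does not depend on $n$. By subadditivity and concavity of entropy, $H(s_g)=o(n)$.

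Fix a finite set $F\subset\Gamma\setminus\{e\}$ and put $\Delta=H(\ell)-H_{\mu_{01}}(\eta_e\mid\eta_F)$. By (7),

$$H(\alpha_e)\le H(\tilde\alpha_e)+H(s_e)\le2nH(\ell)+o(n),$$

$$H(\alpha_e\mid\alpha_F)\le H(\tilde\alpha_e\mid\tilde\alpha_F)+(|F|+1)H(s_e)\le2nH(\ell)-n\Delta+o(n).$$

• Fourth, we conclude. Lemma 10 gives

$$2nH(\ell)\le(1+\varepsilon)\big[2nH(\ell)-\delta n\Delta+o(n)\big]+c_\varepsilon .$$

Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. We get $\Delta\le0$. Together with (7), this yields

$$H_{\mu_{01}}(\eta_e\mid\eta_F)=H_{\mu_{01}}(\eta_e)=H(\ell_1)+H(\ell_2).$$

Under $\mu_{01}$, the symbol $\eta_e$ thus has law $\ell$ and is independent of $\eta_F$, for every $F$. By invariance, $\mu_{01}=\ell^\Gamma$. ∎

*Proof of Theorem 6, 1 ⇒ 2.* By Lemma 11 and (5), the global noises of the different blocks are independent given $V$.

Since $W$ is saturated, the sets $N_a$ do not depend on $\eta$. For each $\theta$, Lemma 9 therefore applies to $V(\theta,\cdot)$, by (4). Given $(V,\theta)$, the local noises are independent with laws $\mathbb P_a(\cdot\mid N_a)$. Each of these laws depends only on $V$ and on the global noises in the block of $a$.

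The noises of the blocks are thus independent given $V$, and Lemma 8 applies. ∎

The implication 2 ⇒ 3 is immediate.

### 5.4 Compression implies the failure of the rule

**Lemma 12.** *Let $X$ be a compact metrizable abelian group with Haar probability $m$, and let $\tau,\rho$ be Borel maps satisfying (2). Let $y,z$ be fair bits and let $\xi,\xi'$ have law $m$, all four being independent. Define $V=(p_0,p_1,q_0,q_1)$ by (3). With $x,b$ independent of law $m$, the law of $V$ given $(y,z)$ is that of*

$$\begin{array}{ll}
(x-b,\ \tau(x)-b,\ b,\ x)&\text{if }(y,z)\ne(1,0),\\
(\rho(x)-b,\ x-b,\ b,\ \rho(x))&\text{if }(y,z)=(1,0).
\end{array}\tag{8}$$

*If $\tau$ does not preserve $m$, then $y$ and $z$ are not independent given $V$.*

*Proof.* Solving (3) in the order of play gives (8) almost surely, with the following pairs $(x,b)$. Property (2) is used in the third row.

| $(y,z)$ | $x$ | $b$ |
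|---|---|---|
| $(0,0)$ | $\xi+\xi'$ | $\xi'$ |
| $(0,1)$ | $\xi'$ | $\xi'-\xi$ |
| $(1,1)$ | $\xi'$ | $\tau(\xi')-\xi$ |
| $(1,0)$ | $\xi+\xi'$ | $\xi'$ |

In each row, $(x,b)$ has law $m\otimes m$, by translation invariance.

Let $f$ and $f'$ be the densities of the two laws in (8) with respect to their sum. Given $V$, the law of $(y,z)$ is proportional to a $2\times2$ table with three entries $f(V)$ and one entry $f'(V)$. Conditional independence would force $f^2=ff'$ almost everywhere. Then $f'=f$ on $\{f>0\}$, and the two probabilities would be equal. But $p_1+q_0$ is distributed as $\tau(x)$ under the first one and as $x$ under the second. ∎

When $I=\Gamma$ and $\tau,\rho$ are equivariant, the hotel model is a $\Gamma$-population with finite decision sets, and $W$ is invariant and saturated.

*Proof of Theorem 6, 3 ⇒ 1.* Suppose that $\Gamma$ is not Rokhlin maximal. By Fact C, $h_{\sup}(\Gamma)$ is finite. Choose $k$ with $\log(k-1)>h_{\sup}(\Gamma)$, and let $G=\mathbb Z/k$. By Facts C and D, the uniform Bernoulli shift on $G^\Gamma$ has a generator $\alpha$ with values in $G\setminus\{0\}$.

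Take $\tau=\alpha_\Gamma$, and let $\rho$ be a decoder. The map $\tau$ never outputs the symbol $0$, so it does not preserve $m$. By Lemma 12, the rule fails in the hotel model. ∎

*Proof of Proposition 7.* Let $\tau$ be an injective cellular automaton that is not surjective, and identify its alphabet with a cyclic group. By compactness, $x_e$ is determined by a fixed finite set of coordinates of $\tau(x)$. Extending this local rule arbitrarily gives a cellular automaton $\rho$ with $\rho\circ\tau=\mathrm{id}$. All parent sets in the hotel model are then finite.

The image of $\tau$ is a proper closed set, so it misses a cylinder. Hence $\tau$ does not preserve $m$, and Lemma 12 applies. ∎

*Proof of Theorem 5, 2 ⇒ 1.* Suppose that $\Gamma$ is not amenable. Let $G=(\mathbb Z/2)^{\mathbb N}$ and $X=G^\Gamma$. Let $\tau$ insert a leading $0$ at every site, and let $\rho$ delete the leading bit at every site. Then (2) holds, $\rho$ preserves $m$, and $\tau$ does not. We implement (3) with finite noises and countable decisions.

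• First, we produce Haar noise from coins. Let $(\phi_1,\phi_2)$ be the map of Fact B. For an array $r$ of independent fair bits, the arrays $\phi_1(\phi_2^{\,n}(r))$, $n\ge0$, are independent and uniform. Stacking them defines an equivariant map $\phi:\{0,1\}^\Gamma\to X$ such that $\phi(r)$ has law $m$.

• Second, we build a generator of $(X,m)$ with countably many values, by a classical argument. Partition $X$ into Borel sets $E_1,E_2,\dots$ of positive measure. By ergodicity, there are finite sets $F_n\subset\Gamma$ with

$$m\Big(\bigcup_{f\in F_n}f^{-1}E_n\Big)\ge1-\frac1n .$$

For $x\in E_n$, let $\alpha(x)$ record $n$ and the first $n$ bits of $x_f$ for all $f\in F_n$. If $fx\in E_n$ for some $f\in F_n$, then $\alpha(fx)$ contains the first $n$ bits of $(fx)_f=x_e$. Almost surely, this happens for infinitely many $n$. So $\alpha$ is a generator. We fix a decoder.

• Third, we define the population. Add to the hotel model two arrays $r,r'$ of agents who output their own fair bits. The $p$-arrays also observe $r$, and the $q$-arrays also observe $r'$.

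The agents of the four original arrays now have trivial noise, and their decisions lie in the range of $\alpha$. Each of them decodes the arrays that appear in its equation, evaluates (3) with $\xi=\phi(r)$ and $\xi'=\phi(r')$, applies $\alpha_\Gamma$, and outputs its own coordinate.

This model is homogeneous. It is solvable, with the same orders of play once $y,z,r,r'$ have played. Let $W$ be the union of the four original arrays. It is invariant. It separates $y$ from $z$, because one closure consists of $y,r,p_0,p_1$ and the other of $z,r',q_0,q_1$.

Since $\rho$ preserves $m$, every component in (8) has law $m$. By induction along the order of play, all decodings are almost surely correct. So $U_W$ and the variable $V$ of Lemma 12 determine each other almost surely, and the rule fails at $W$. ∎

## 6 Discussion

Solvability makes every fiber of the observations a product, however many agents there are. In an infinite population, a counting principle is needed to pass from product fibers to product laws. Entropy supplies it on amenable groups. On other groups, even when all local agents are observed, the rule is equivalent to the incompressibility of i.i.d. arrays.

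**The hypotheses.** The profile has to be homogeneous. Consider the hotel model on $\mathbb Z$ with the two-sided shift, where the rule holds by Theorem 5. The intervention that sets all decisions at negative sites to $0$ turns it into Example 4.

Finite noises cannot be replaced by arbitrary countable ones, even on $\mathbb Z$. An i.i.d. sequence of infinite entropy is isomorphic to the Bernoulli shift with base $(\mathbb Z/2)^{\mathbb N}$ [19], so it can replace Fact B in the last proof.

On the other hand, §5.1–5.3 never use the countability of the decision sets, and remain valid for standard Borel ones. They use solvability only for profiles obtained by setting some decisions to constants. The positive results therefore apply to every homogeneous structural causal model with independent finite noises that is uniquely solvable under all such interventions.

**What remains open.** Our counterexample on nonamenable groups has countably infinite decision sets. With finite decision sets and hidden local agents, we only know that amenability is sufficient and that Rokhlin maximality is necessary. With finite decision sets, finite parent sets and a saturated $W$, Rokhlin maximality is sufficient and surjunctivity is necessary. We have not treated conditioning sets that are not invariant.
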